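# Optimal Sample Amplification under Leakage of Training Records via Variance Reduction and Parameter Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample amplifier turns $n$ independent records from an unknown distribution into $M$ records that a verifier, who knows the distribution, cannot tell from fresh ones. If the verifier sees none of the input, $M>n$ is possible long before the distribution can be learned. If it sees all of the input, the task becomes learning. Axelrod, Garg, Sharan and Valiant (2020) asked what happens when it sees a random subsample of $s$ records.

We answer this question for both of their models, discrete distributions and Gaussians, and also for Hölder densities and constrained Gaussian means. Up to the input size, the largest possible output has order $n/s+1/\rho(n^2/s)$, where $\rho(N)$ is the learning rate with $N$ records. On $k$ symbols, amplification keeps its full order until $s\asymp n/k$ and is impossible afterwards. For Gaussians in dimension $d\to\infty$, the optimal error of adding $m$ records is $2\Phi\big(\tfrac12\sqrt{sd/n+m^2d/(2n^2)}\big)-1+o(1)$. In both models, one leaked record rules out amplification without learning. We also treat a lenient verifier that expects the leaked records to reappear in the output.

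**Keywords:** sample amplification, data generation, leakage, variance reduction, trade-off

## 1 Introduction

Generated data is useful when it can stand in for real data. Axelrod, Garg, Sharan and Valiant [1] formalized this goal as *sample amplification*. They showed that $n$ records from a distribution on $k$ symbols can be turned into $n+\Theta(n/\sqrt k)$ records that are close in total variation to a real sample. For a Gaussian with unknown mean in dimension $d$, the gain is $\Theta(n/\sqrt d)$. Amplification therefore begins at the square root of the sample size needed for learning.

These results require the input to be hidden from the verifier. An auditor of a generative model, however, often holds some of the training records. The first question displayed in the open directions of [1] concerns this case:

> "If the verifier is given a uniformly random subsample of $X_n$ of size $n'\ll n$, how does the amount of possible amplification scale with $n'$?"

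We write $s$ for $n'$. To our knowledge, only the endpoints $s=0$ and $s=n$ were understood.

Our variance accounting resembles an idea of Zhang, Chen and Yang [3] from federated learning. They decompose utility loss into bias and variance, and they condition the distorted parameter on what is already known. By the law of total variance, the remaining sampling variance then appears as a credit that can pay for the distortion.

We condition on the leaked records. The sample mean has variance $1/n$ per coordinate, and the leak explains only $s/n^2$ of it. The rest can serve as part of the randomness that a fresh sample should have anyway. The amplifier thus pays the variance of a learner with $n^2/s$ records. We prove that this accounting is optimal, except where the amplifier does better by copying a batch small enough to miss the leak.

### 1.1 Our Contribution

- We determine the largest output size $M\le n$ for every leak size, up to constant factors. It is $\min\{n,\ n/s+1/\rho(n^2/s)\}$ (**Theorems 5.1 and 5.4**). The lower bound on the error holds for all amplifiers and tends to one.
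- On $k$ symbols, $\Theta(n/\sqrt k)$ records can be added when $s\le cn/k$. When $s\ge Cn/k$, not even $n$ records can be output (**Theorem 5.7**). Applying [1] to the leak and the output together excludes only $s\gtrsim n/\sqrt k$.
- For Gaussians we find the asymptotically exact trade-off between leaked and added records. It is a quarter of an ellipse (**Theorem 5.8**).
- The question has a second reading, in which the verifier expects the output to contain the leaked records. We settle it up to constants for discrete distributions. For Gaussians we settle it up to a logarithmic factor, which matters only in a narrow range (**Theorem 5.9**).

## 2 Related Work

**Sample Amplification.** Axelrod, Garg, Han, Sharan and Valiant [2] developed amplifiers based on sufficient statistics and on shuffling, and found the exact Gaussian error for $s=0$. We use both constructions. Proposition 1 of [1] treats Gaussian amplifiers that retain every input record. The proof of Theorem 5.9 extends that obstruction to amplifiers that retain most records. Recent work connects amplification to quantum cloning [4] and to data-dependent probability estimation [5].

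**Private Sampling.** Differentially private sampling was introduced in [6] and studied for Gaussians and for multiple outputs in [7, 8, 9]. Adding exactly the noise that restores the variance of a real record is the device of Ghazi et al. [7]. Lower bounds for private samplers do not apply here, because our amplifiers need not be private. In one regime, publishing raw records is optimal.

**Tracing Attacks.** Sankararaman et al. [10] computed the power of a membership test against exactly released means. Dwork et al. [11] traced records from inaccurate means, and Cai, Wang and Zhang [12] developed attacks based on the score function. Our verifier uses their correlation statistic. The additional difficulty is that an amplifier may behave arbitrarily with constant probability, so an identity in expectation is insufficient. We use a self-normalized version of the integration by parts behind the van Trees inequality [13].

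**Bias–Variance Trade-off.** Linear estimators are nearly minimax over quadratically convex sets [14]. Neykov [15] studied estimation over bodies of type 2. Assumption 5.1 covers both families. The orthogonal expansion used for Lemma 5.3 is classical for samples with common elements; see [16].

## 3 Preliminaries

Let $X=(X_1,\dots,X_n)\sim P^n$, where $P$ belongs to a known class. An *amplifier* is a randomized map from $X$ to $Y=(Y_1,\dots,Y_M)$. Let $S$ be a uniformly random tuple of $s$ distinct indices, independent of $(X,Y)$. The *leak* is $X_S$.

**Definition 3.1 (Error under Leakage).** The optimal error is
$$\epsilon(n,s,M)=\inf_{\text{amplifiers}}\ \sup_P\ \mathrm{TV}\big(\mathrm{Law}(X_S,Y),\ P^s\otimes P^M\big).$$
We call the first law *real* and the second *ideal*. An output size is *feasible* if some amplifier has error at most $1/3$ for every $P$ in the class.

**Remark:** Reference [1] does not formalize the intermediate problem. For $s=0$, Definition 3.1 is its definition of amplification. For $s=n$, it asks that the conditional law of $Y$ given $X$ be close to $P^M$, which is how [1] describes the learning endpoint. Discarding records shows that $\epsilon$ is nondecreasing in $s$ and $M$.

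**Definition 3.2 (Lenient Verifier).** An output size is *leniently feasible* if the same condition holds with a different ideal law: draw $Y\sim P^M$, and take the leak to be a random subsample of $s$ records of $Y$.

**Definition 3.3 (Classes and Rates).** We consider three classes.

- **(D)** All distributions on $k\ge2$ symbols, with $\rho(N)=k/N$.
- **(H)** Densities $f\ge1/2$ on $[0,1]^q$ with $|f(x)-f(y)|\le\|x-y\|^\beta$, where $0<\beta\le1$. Here $\rho(N)=N^{-2\beta/(2\beta+q)}$.
- **(G)** Gaussians $\mathcal N(\theta,I_d)$ with $\theta\in\Theta$. Here
$$\rho(N)=\min_{0\preceq A\preceq I}\ \sup_{\theta\in\Theta}\Big\{\|(I-A)\theta\|^2+\frac{\|A\|_F^2}{N}\Big\}.\tag{1}$$

These are the usual rates of learning from $N$ records. For $\Theta=\mathbb R^d$, (1) equals $d/N$.

Throughout, $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines. They depend only on $\beta$, $q$ and the constant in Assumption 5.1.

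We use two known results about $s=0$.

- **(K1)** In (D), $\epsilon(n,0,n+m)\le Cm\sqrt k/n$ [2].
- **(K2)** The size $n+m$ is infeasible in (D) if $k$ is sufficiently large and $m\ge Cn/\sqrt k$. It is infeasible in (G) with $\Theta=\mathbb R^d$ if $m\ge Cn/\sqrt d$ [1, Theorems 1 and 2].

## 4 Framework for Amplification under Leakage

### 4.1 Threat Model

The verifier is computationally unbounded. It knows:

- the distribution $P$ and the amplifier's algorithm;
- the output $Y$;
- the leak $X_S$.

The amplifier knows the class and $s$, but neither $P$ nor $S$.

### 4.2 Amplification Mechanism

For Gaussians and $M\le n$, the mechanism has three steps.

**Step 1: Parameter Estimation.** Compute $A\bar X$, where $\bar X$ is the sample mean and $A$ attains (1).

**Step 2: Parameter Distortion.** Set
$$\bar Y=A\bar X+\delta,\qquad \delta\sim\mathcal N(0,\ I/M-A^2/n).$$
The sampling variance is subtracted from the noise variance, so $\bar Y$ has covariance exactly $I/M$.

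**Step 3: Data Generation.** Output $Y_i=\bar Y+G_i-\bar G$ for $i\le M$, where the $G_i$ are independent standard Gaussian vectors with average $\bar G$.

In (D) we use the *mini-batch mechanism*, which outputs $X_T$ for a uniformly random tuple $T$ of $M$ distinct indices. In (H) we draw such a mini-batch and move each record to a uniform point of its cell in a fixed grid.

## 5 Theoretical Analysis

For $1\le s,M\le n$, define
$$N=\frac{n^2}{s},\qquad \Lambda=\min\Big\{\frac{sM}{n},\ M\rho(N)\Big\}.$$
Note that $M\le n\le N$. We show that the error is small when $\Lambda$ is small and close to one when $\Lambda$ is large. In (G), the second statement needs a condition on $\Theta$.

**Assumption 5.1.** Either $\Theta=\mathbb R^d$, or $\Theta$ is the unit ball of a norm $\|\cdot\|_\Theta$ with the following property. For every $\Gamma\in\operatorname{conv}\{\theta\theta^\top:\theta\in\Theta\}$ there is an orthonormal basis $(e_j)$ such that, with $\gamma_j=e_j^\top\Gamma e_j$ and independent uniform signs,
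$$\mathbb E\Big\|\sum_j\pm\sqrt{\gamma_j}\,e_j\Big\|_\Theta\le C_\Theta .$$

**Remark:** If $\Theta$ is invariant under sign changes and $\{(\theta_j^2)_j:\theta\in\Theta\}$ is convex, the coordinate basis gives $C_\Theta=1$. This covers ellipsoids, boxes and $\ell_p$ balls with $p\ge2$. If the norm has Gaussian type 2 constant $T_2$, a vector with law $\mathcal N(0,\Gamma)$ has expected norm at most $T_2$. The eigenbasis of $\Gamma$ then gives $C_\Theta\le\sqrt{\pi/2}\,T_2$.

### 5.1 Upper Bound for Amplification Error

**Theorem 5.1 (Upper Bound).** *Let $1\le s,M\le n$. In (D), (H) and (G),*
$$\epsilon(n,s,M)\le\min\Big\{\frac{sM}{n},\ C\sqrt{M\rho(N)}\Big\}.$$
*In particular, $\epsilon(n,s,M)\le C\sqrt\Lambda$.*

The theorem follows from two lemmas. Appendix B proves all three statements.

**Lemma 5.2 (Bias–Variance Decomposition under Leakage).** *For the Gaussian mechanism,*
$$\mathrm{KL}(\text{real}\,\|\,\text{ideal})=\underbrace{\frac M2\|(I-A)\theta\|^2}_{\text{bias}}\ \underbrace{-\ \frac12\log\det\Big(I-\frac MN A^2\Big)}_{\text{variance explained by the leak}}.$$

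**Remark:** The law of total variance gives
$$\operatorname{Var}(\mathbb E[\bar Y\mid X_S])=I/M-\mathbb E\operatorname{Var}[\bar Y\mid X_S]=A^2/N.$$
The subtracted term is the analogue of the variance reduction in [3]. A learner would pay $A^2/n$, while the amplifier pays only $A^2/N$.

**Lemma 5.3 (Mini-Batch Mechanism).** *For every $P$, the mini-batch mechanism has error at most $sM/n$. If $P$ has at most $k$ atoms and no other mass, its error is also at most $\sqrt{kM/N}$.*

### 5.2 Lower Bound for Amplification Error

**Theorem 5.4 (Lower Bound).** *Let $1\le s,M\le n$. In (D), in (H), and in (G) under Assumption 5.1,*
$$\epsilon(n,s,M)\ge1-C\Lambda^{-1/12}.$$

**Remark:** Let $M^*$ be the largest feasible size not exceeding $n$. Theorems 5.1 and 5.4 give
$$1+M^*\asymp\min\Big\{n,\ \frac ns+\frac1{\rho(n^2/s)}\Big\}.$$
For example, for Lipschitz densities on $[0,1]$, an output of $n$ records tolerates a leak of order exactly $\sqrt n$.

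Since $\Lambda\le s$, very small leaks need a separate argument. Appendix C proves the theorem and the next lemma.

**Lemma 5.5 (One Leaked Record).** *In (D), $\epsilon(n,1,n)\ge1-5(n/k)^{1/4}$.*

### 5.3 Optimal Trade-off Between Leakage and Amplification

We now turn to outputs larger than the input. The proofs are in Appendix D.

**Lemma 5.6 (Decoupling).** *For every class and every $M\ge n$,*
$$\max\{\epsilon(n,s,n),\epsilon(n,0,M)\}\le\epsilon(n,s,M)\le\epsilon(n,s,n)+\epsilon(n,0,M).$$

**Theorem 5.7 (Trade-off for Discrete Distributions).** *Consider (D) with $k$ sufficiently large and $1\le s\le n$. If $s\le cn/k$, the largest feasible size is $n+\Theta(n/\sqrt k)$. If $s\ge Cn/k$, the size $n$ is infeasible.*

**Theorem 5.8 (Exact Trade-off for Gaussians).** *Let $\Theta=\mathbb R^d$. As $d\to\infty$, uniformly over $n\ge1$, $0\le s\le n$ and $m\ge0$,*
$$\epsilon(n,s,n+m)=2\Phi\left(\frac12\sqrt{\frac{sd}{n}+\frac{m^2d}{2n^2}}\right)-1+o(1).$$

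**Remark:** Put $u_0=2\Phi^{-1}(2/3)$, so that $u_0^2\approx0.742$. Suppose $s\ge1$ and $sd/n\to x$. If $x<u_0^2$, the largest number of records that can be added is
$$(1+o(1))\,\frac n{\sqrt d}\sqrt{2(u_0^2-x)}.$$
If $x>u_0^2$, even the size $n$ is infeasible. One leaked record therefore raises the cost of adding a record from $\Theta(\sqrt d)$ inputs to $(u_0^2+o(1))d$ inputs.

### 5.4 Trade-off for the Lenient Verifier

A lenient verifier does not object to copied records. It constrains the amplifier in another way: only about $n/s$ inputs can be altered without being missed. Appendix E proves the following.

**Theorem 5.9 (Lenient Verifier).** *Let $n\ge8$, $1\le s\le n/2$, $m\ge1$ and $L=n/s+m$.*

1. *In (D) with $k$ sufficiently large, $n+m$ is leniently feasible if $m\le cn/\sqrt k$, and is not if $m\ge Cn/\sqrt k$.*
2. *In (G) with $\Theta=\mathbb R^d$, $n+m$ is leniently feasible if*
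$$m^2d\le c\,nL^2\log(1+n/L^2),$$
*and is not if*
$$m^2d\ge C\,n\min\{n,\ L^2\log n\}.$$

**Remark:** The two Gaussian conditions agree up to constants when $L\ge\sqrt n$, and also when $L\le n^a$ for a fixed $a<1/2$. In between, they differ by at most a factor $O(\log n)$. For $n\le cd/\log d$, the threshold for $m$ is $(n/\sqrt d)\min\{1,\sqrt n/s\}$ up to a factor $O(\sqrt{\log n})$.

## 6 Amplification Algorithms

The first algorithm attains the upper bounds for Definition 3.1.

**Algorithm 1: AmplifyUnderLeakage**

1. Set $M_0=\min\{M,n\}$ and $N=n^2/s$.
2. If $s/n\le\rho(N)$, draw a mini-batch of size $M_0$. Otherwise, run the mechanism of Section 4.2 for the class with output size $M_0$.
3. If $M>n$, apply an amplifier for $s=0$ to the result.

For the exact constant in Theorem 5.8, run Step 3 of Section 4.2 with $\bar Y=\bar X$. This is the sufficiency amplifier of [2], which the theorem shows to remain asymptotically optimal under leakage.

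The second algorithm spreads the bias of $m$ generated records over as many real records as can safely be altered.

**Algorithm 2: LenientGaussianAmplifier**

1. Choose disjoint random sets of inputs: a pilot set of size $\lfloor n/4\rfloor$, and a set $I$ of size $r=\lfloor n/(20s)\rfloor$. Let $\hat\theta$ be the pilot mean.
2. Compute $\big(\sum_{i\in I}X_i+m\hat\theta+\delta\big)/(r+m)$, where $\delta\sim\mathcal N(0,mI_d)$.
3. Generate $r+m$ records with this average, as in Step 3 of Section 4.2.
4. Output them together with the inputs outside $I$, in uniformly random order.

## 7 Conclusion and Future Works

We determined how sample amplification depends on the number of randomly leaked records. In the classes studied, an amplifier producing at most $n$ records can either avoid the leak or match a learner with $n^2/s$ records, and it can do no better. We do not characterize arbitrary classes. Gaussian means outside Assumption 5.1, such as sparse means, remain open, as does the logarithmic gap in Theorem 5.9 near $L=\sqrt n$.

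## A Notation Table

| Notation | Meaning |
|---|---|
| $n,\ s,\ M$ | Numbers of input, leaked and output records |
| $m$ | Number of added records, $M-n$ |
| $N$ | Effective sample size, $n^2/s$ |
| $\rho$ | Learning rate (Definition 3.3) |
| $\Lambda$ | $\min\{sM/n,\ M\rho(N)\}$ |
| $(n)_j$ | Falling factorial $n(n-1)\cdots(n-j+1)$ |

## B Analysis for Theorem 5.1

**Proof of Lemma 5.2.** Let $U$ be the mean of the leaked records. Under both laws, the residuals $X_S-U$ and $Y-\bar Y$ are independent of each other and of $(U,\bar Y)$. Their distributions are the same under both laws, so only $(U,\bar Y)$ matters.

The vector $(\sqrt s(U-\theta),\sqrt M(\bar Y-\theta))$ is standard normal under the ideal law. Under the real law it is Gaussian with mean $(0,\sqrt M(A-I)\theta)$. Its diagonal covariance blocks equal $I$, and its off-diagonal block is $\sqrt{sM}A/n=\sqrt{M/N}\,A$. The formula for the divergence between Gaussians gives the claim. ∎

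**Proof of Lemma 5.3.** Conditionally on $S$ and $T$ being disjoint, the real law is ideal. They intersect with probability at most $sM/n$.

For the second bound, assume that $P$ has exactly $k\ge2$ atoms and that $M/N\le1/2$, since the other cases reduce to this one or are trivial. Let $\phi_0=1,\phi_1,\dots,\phi_{k-1}$ be an orthonormal basis of $L^2(P)$. By Parseval's identity,
$$1+\chi^2(\text{real}\,\|\,\text{ideal})=\sum_{f,g}\big(\mathbb E f(X_S)g(X_T)\big)^2,$$
where $f$ and $g$ range over the product bases of $L^2(P^s)$ and $L^2(P^M)$.

Given $S$ and $T$, the expectation factors over input records. It equals one if the nonconstant factors of $f$ and $g$ fall on the same records with the same labels, and it equals zero otherwise. In particular, their multisets of nonzero labels must agree.

Fix such a multiset of size $j$, and let $b$ be the product of the factorials of its multiplicities. There are $(s)_j/b$ choices of $f$ and $(M)_j/b$ choices of $g$. Each pair has expectation $b/(n)_j$. The multiset therefore contributes
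$$\frac{(s)_j(M)_j}{(n)_j^2}\le(M/N)^j.$$
Summing over all multisets from $k-1$ labels gives $1+\chi^2\le(1-M/N)^{-(k-1)}$. Pinsker's inequality yields $\mathrm{TV}^2\le\frac12\log(1+\chi^2)\le kM/N$. ∎

**Proof of Theorem 5.1.** Lemma 5.3 gives the bound $sM/n$ and settles (D).

In (G), we may assume $M\rho(N)\le1/2$. Then $(M/N)A^2\preceq I/2$. Lemma 5.2 and the inequality $-\log(1-x)\le2x$ on $[0,1/2]$ give $\mathrm{KL}\le M\rho(N)$. Pinsker's inequality finishes this case.

In (H), use a grid of $\ell^q$ equal cubes, and let $\bar f$ be the cellwise average of $f$. The verifier's view is obtained from the cell labels of $(X_S,X_T)$ by a Markov kernel. This kernel draws each leaked record from $f$ restricted to its cell and each output uniformly from its cell. By Lemma 5.3, the real law is within $\sqrt{\ell^qM/N}$ of $f^{\otimes s}\otimes\bar f^{\otimes M}$.

Also $\mathrm{KL}(\bar f\|f)\le2\|\bar f-f\|_\infty^2\le C\ell^{-2\beta}$. The total error is at most $\sqrt{\ell^qM/N}+C\sqrt M\ell^{-\beta}$. Take $\ell=\lceil N^{1/(2\beta+q)}\rceil$. ∎

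## C Analysis for Theorem 5.4 and Lemma 5.5

Fix an amplifier. We draw the parameter from a prior and construct a test that usually accepts the ideal law and usually rejects the real law. The gap between the acceptance probabilities is a lower bound on the average error. We may assume that $\Lambda$ exceeds a large constant.

We use three standard facts.

- **(F1)** For fixed numbers $z_1,\dots,z_n$, the sum $\sum_{i\in S}z_i$ has mean $\frac sn\sum_i z_i$ and variance at most $\frac sn\sum_i z_i^2$.
- **(F2)** A matrix with $n$ independent $\mathcal N(0,W)$ rows, where $W\preceq I$, has expected squared operator norm at most $C(n+\operatorname{tr}W)$. This follows from Chevet's inequality and Gaussian concentration.
- **(F3)** If $h\ge0$ is integrable and log-concave on $(0,\infty)$, the sequence $\int x^rh(x)\,dx/r!$ is log-concave [17]. In particular, $(\int h)(\int x^4h)\le6(\int x^2h)^2$.

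### C.1 A Self-Normalized Bound for the Score

Let $\theta_j=\tau_j\xi_j$, where $\tau_j>0$ and the $\xi_j$ are independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. The negative first and second derivatives of this log-density are
$$\psi(x)=\frac{4x}{1-x^2},\qquad \kappa(x)=\frac2{(1-x)^2}+\frac2{(1+x)^2}.$$
Direct integration gives $\mathbb E\,\xi\psi(\xi)=1$ and $\mathbb E\psi(\xi)^2=\mathbb E\kappa(\xi)=10$.

We use two families $p_\theta$. One is the Gaussian location family. The other is the *cell family* $p_\theta=1+\sum_j\theta_jg_j$, taken with respect to a base probability measure. Here the $g_j$ have mean zero and disjoint supports, $|g_j|\le1$, and $\tau_j\le1/2$.

For a vector $a=a(Y)$, define
$$z_i=a^\top\nabla_\theta\log p_\theta(X_i),\qquad F=\sum_j\frac{a_j\psi(\xi_j)}{\tau_j},\qquad B=\sum_j\frac{a_j^2\kappa(\xi_j)}{\tau_j^2}.$$
Put $H=n\|a\|^2$ in the Gaussian family and $H=\sum_{i\le n}z_i^2$ in the cell family. The verifier can compute $F$, $B$, and $z_i$ for $i\in S$.

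**Lemma C.1.** *Under the real law, with probability at least $1-3/t$,*
$$\Big|\sum_{i\le n}z_i-F\Big|\le t\sqrt{B+H}.\tag{2}$$

*Proof.* Condition on $(X,Y)$ and assume $a\ne0$. The posterior density $f$ of $\theta$ depends only on $X$ and is a product over coordinates. Write $V=B+H$. Differentiation gives
$$\partial_a\log f=\sum_i z_i-F,\qquad -\partial_a^2\log f=V.$$
The gradient of $f$ vanishes on the boundary of its box, so $\int\partial_a^2f=0$. Hence $\mathbb E(\partial_a\log f)^2=\mathbb EV$.

The quantity $V$ is a sum of terms $v_l$, namely $H$ and the terms $2a_j^2/(\tau_j\pm\theta_j)^2$. Omit those that vanish identically. Each remaining term satisfies $\mathbb Ev_l\cdot\mathbb E(1/v_l)\le9$:

- The term $H$ varies by a factor of at most $9$ as $\theta$ ranges over the box.
- The variable $x=\tau_j\pm\theta_j$ has density $x^2h(x)$ with $h$ log-concave, so (F3) applies.

Put $\omega_l=\mathbb Ev_l/\mathbb EV$. Cauchy–Schwarz gives $1/V\le\sum_l\omega_l^2/v_l$, and therefore $\mathbb E(1/V)\le9/\mathbb EV$. A second application gives
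$$\mathbb E\big[|\partial_a\log f|/\sqrt V\big]\le\sqrt{\mathbb EV\cdot\mathbb E(1/V)}\le3.$$
Markov's inequality proves (2). ∎

### C.2 Gaussian Means

**The prior.** Suppose first that $\Theta$ is a unit ball. The objective $\operatorname{tr}((I-A)^2\Gamma)+\|A\|_F^2/N$ is convex in $A$ and affine in $\Gamma$. By the minimax theorem, some $\Gamma\in\operatorname{conv}\{\theta\theta^\top\}$ makes its minimum over $A$ equal to $\rho(N)$.

Work in the basis given by Assumption 5.1. Choosing $A$ to project onto the coordinates with $\gamma_j\ge1/N$ shows that $\sum_j\min\{\gamma_j,1/N\}\ge\rho(N)$. For $\Theta=\mathbb R^d$, the same inequality holds with $\gamma_j=1$. Set
$$w_j=\min\{N\gamma_j,1\},\quad D=\sum_jw_j,\quad t=\Lambda^{1/4},\quad \eta=\Lambda^{-1/12},\quad \tau_j=\eta\sqrt{w_j/N}.$$
Coordinates with $w_j=0$ are fixed at zero and ignored. We have $DM/N\ge\Lambda$. Since $|\theta_j|\le\eta\sqrt{\gamma_j}$, the contraction principle and Markov's inequality give $\Pr(\theta\notin\Theta)\le C\eta$.

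**The test.** Take $a_j=w_j\bar Y_j$, where $\bar Y$ is the output mean, and let $Z=\sum_{i\in S}z_i$. Accept if
$$F\ge\frac D2,\qquad B\le\frac{tD^2}{\Lambda},\qquad \sum_jw_j\bar Y_j^2\le\frac{tD}{M},\qquad Z\le\frac{sD}{8n}.\tag{3}$$

**The ideal law.** Given $\theta$, we have $\bar Y_j\sim\mathcal N(\theta_j,1/M)$ and $\theta_j^2\le1/M$. It follows that $\mathbb EF=D$ and
$$\operatorname{Var}F+\mathbb EB\le CD+\frac{CDN}{\eta^2M}\le\frac{CD^2}{\eta^2\Lambda}.$$
Also $\mathbb E\sum_jw_j\bar Y_j^2\le2D/M$. Given $\theta$, the leak is independent of $Y$, so
$$\mathbb EZ^2=s\,\mathbb E\|a\|^2\le\frac{2sD}{M}\le\frac2\Lambda\Big(\frac{sD}{n}\Big)^2.$$
Thus (3) fails with probability at most $C/(\eta^2t)=C\Lambda^{-1/12}$.

**The real law.** Outside an event of probability $C/t$, inequality (2) holds and the matrix with entries $\sqrt{w_j}(X_i-\theta)_j$ has squared operator norm at most $t(n+D)$. The second statement uses (F2).

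Condition on any $(\theta,X,Y)$ satisfying these two bounds and the first three conditions of (3). Then $H\le tnD/M\le tD^2/\Lambda$. Consequently,
$$\sum_i z_i\ge\frac D2-tD\sqrt{2t/\Lambda}\ge\frac D4,\qquad \sum_i z_i^2\le\frac{t^2D(n+D)}{M}.$$
By (F1) and Chebyshev's inequality, the last condition of (3) holds with probability at most
$$\frac{64n}{sD^2}\sum_i z_i^2\le64t^2\Big(\frac N{DM}+\frac n{sM}\Big)\le\frac{128t^2}{\Lambda}.$$
The real acceptance probability is therefore at most $C/t$. Subtracting $\Pr(\theta\notin\Theta)$ from the resulting gap proves the theorem for (G). ∎

### C.3 Discrete Distributions and Hölder Densities

**The prior.** We embed a cell family with $K\le n$ cells, each of base measure $1/K$. The function $g_j$ is supported on cell $j$, and $\int g_j^2=\gamma/K$ for a constant $\gamma\in(0,1]$. All $\tau_j$ equal $\tau=\eta\sqrt{K/N}$, where now $\eta\le1/2$ is a small constant.

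- In (D), take $K=\min\{\lfloor k/2\rfloor,n\}$. The base measure is uniform on $2K$ symbols, and $g_j$ takes the values $1$ and $-1$ on the $j$th pair.
- In (H), take $K=\ell^q$ with $\ell=\lfloor\min\{n^{1/q},N^{1/(2\beta+q)}\}\rfloor$. Fix a nonzero Lipschitz function on the unit cube that has mean zero, is bounded by one in absolute value, and vanishes on the boundary. Let $g_j$ be its copy on the $j$th grid cube. The Hölder constant of $p_\theta$ is at most $C\tau\ell^\beta\le C\eta\le1$.

In both cases $\Lambda_0:=KM/N\ge c\Lambda$. Write $t=\Lambda_0^{1/4}$, $\lambda=M/K$ and $b=sM/n$. We will use
$$K\ge\Lambda_0,\qquad b\ge\Lambda_0,\qquad s\lambda=b^2/\Lambda_0\ge1,\qquad n\lambda\le M^2/\Lambda_0,\qquad \lambda\tau^2\le1.$$

**The test.** Take $a_j=\sum_{i\le M}g_j(Y_i)$ and $Z=\sum_{i\in S}z_i$. Let $J$ be the set of cells containing at least two outputs. Accept if
$$F\ge\frac{\gamma M}2,\quad B\le\frac{tM^2}{\Lambda_0},\quad \sum_{j\in J}a_j^4\le tK\lambda^2,\quad \sum_{i\in S}z_i^2\le ts\lambda,\quad Z\le\frac{\gamma b}8.\tag{4}$$

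**The ideal law.** Every cell has probability $1/K$ under every $\theta$. We have $\mathbb E[a_j\mid\theta]=\gamma\lambda\theta_j$ and $\mathbb E[a_j^2\mid\theta]\le2\lambda$. Hence $\mathbb EF=\gamma M$. Conditioning on $\theta$ and using the law of total variance gives
$$\operatorname{Var}F+\mathbb EB\le C(M^2/K+M/\tau^2)\le CM^2/\Lambda_0.$$

Next, $\mathbb E[a_j^4\mathbf 1\{j\in J\}]\le C\lambda^2$. For $\lambda\ge1$, this is the fourth moment bound for a sum of independent bounded variables. For $\lambda<1$, bound $|a_j|$ by the number $\nu$ of outputs in the cell, and use $\nu^4\mathbf 1\{\nu\ge2\}\le C((\nu)_2+(\nu)_4)$.

Finally, $|z_i|\le2|a_j|$ when $X_i$ lies in cell $j$. Given $(\theta,Y)$, the leaked $z_i$ are independent and centered. Therefore
$$\mathbb EZ^2=\mathbb E\sum_{i\in S}z_i^2\le8s\lambda=8b^2/\Lambda_0.$$
Together these bounds show that (4) fails with probability at most $C/t$.

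**The real law.** Let $n_j$ be the number of inputs in cell $j$. Since $K\le n$, we have $\mathbb E\sum_jn_j^2\le2n^2/K$. Outside an event of probability $5/t$, both (2) and $\sum_jn_j^2\le tn^2/K$ hold. Condition on any $(\theta,X,Y)$ satisfying these bounds and the first three conditions of (4).

By Cauchy–Schwarz, the inputs in cells of $J$ contribute at most $4\sum_{j\in J}a_j^2n_j\le4tn\lambda$ to $H$. Let $H'$ be the contribution of the other inputs, each of which has $z_i^2\le4$. There are two cases.

*Case 1: $H'\ge2tn\lambda$.* The leaked part of $H'$ has mean $\mu=sH'/n\ge2ts\lambda$ and variance at most $4\mu$, by (F1). The fourth condition of (4) then holds with probability at most $16/\mu\le8/t$.

*Case 2: $H'<2tn\lambda$.* Now $H\le6tn\lambda\le6tM^2/\Lambda_0$, and (2) gives
$$\sum_i z_i\ge\gamma M/2-tM\sqrt{7t/\Lambda_0}\ge\gamma M/4.$$
By (F1), $Z$ has mean at least $\gamma b/4$ and variance at most $6tb^2/\Lambda_0$. The last condition of (4) holds with probability at most $Ct/\Lambda_0$.

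The real acceptance probability is thus at most $C/t$, and the error is at least $1-C\Lambda^{-1/4}$. This completes the proof of Theorem 5.4. ∎

### C.4 Proof of Lemma 5.5

Assume $\eta=\sqrt{n/k}<1$. Let $P$ be uniform on a uniformly random set of $\lceil\sqrt{nk}\rceil$ symbols. Accept if all outputs lie in the support, they take at least $(1-\sqrt\eta)n$ distinct values, and none equals the leaked record.

Under the ideal law, the expected number of repeated outputs is at most $\eta n/2$. The leak occurs among the outputs with probability at most $\eta$. The test therefore rejects with probability at most $\sqrt\eta/2+\eta$.

Under the real law, condition on $(X,Y)$. If some output value is absent from $X$, the first such value lies in the support with probability at most $2\eta$. Otherwise, an output with enough distinct values covers at least $(1-\sqrt\eta)n$ input records. The leak avoids these with probability at most $\sqrt\eta$. The gap between the acceptance probabilities is at least $1-5\sqrt\eta$. ∎

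## D Analysis for Optimal Trade-off

**Proof of Lemma 5.6.** The lower bound is monotonicity. For the upper bound, compose an amplifier for $(n,s,n)$ with one for $(n,0,M)$. Replace the leak and the intermediate sample by their ideal law, and apply data processing and the triangle inequality. ∎

**Proof of Theorem 5.7.** Lemmas 5.3 and 5.6, with (K1), give
$$\epsilon(n,s,n+m)\le\sqrt{sk/n}+Cm\sqrt k/n.$$
Together with (K2), this proves the first claim.

For $M=n$ we have $\Lambda=\min\{s,sk/n\}$. Choose $C_0$ so that Theorem 5.4 gives error above $1/3$ whenever $\Lambda\ge C_0$. Suppose $sk/n\ge C$, with $C$ sufficiently large compared with $C_0$. If $s\ge C_0$, Theorem 5.4 applies. Otherwise $k/n\ge C/C_0$, and Lemma 5.5 applies. ∎

The remaining Gaussian lower bounds use a diffuse prior.

**Lemma D.1.** *Fix $n$ and $d$, and let $\theta\sim\mathcal N(0,vI)$. As $v\to\infty$, the law of $(\theta,X)$ is within total variation $o(1)$ of a law with the same marginal of $X$ in which $G=\sqrt n(\bar X-\theta)$ is standard normal and independent of $X$. Under that law, the $X_i-\theta$ are still independent standard normal vectors.*

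*Proof.* The posterior is $\mathcal N(h\bar X,hI/n)$ with $h=nv/(1+nv)$. We have $h\to1$ and $(1-h)^2\mathbb E\|\bar X\|^2\to0$. Its expected distance from $\mathcal N(\bar X,I/n)$ therefore tends to zero. The residuals $X_i-\bar X$ keep their usual law and are independent of $G$, which gives the last claim. ∎

At an arbitrarily small cost, we may thus take $G$ to be independent of $(X,Y,S)$.

**Proof of Theorem 5.8.** Consider any sequence of parameters with $d\to\infty$. Put $u_1=\sqrt{sd/n}$, $u_2=m\sqrt{d/2}/n$ and $u^2=u_1^2+u_2^2$. By passing to a subsequence, assume that $u_1$ and $u_2$ converge in $[0,\infty]$. We may assume $m\le n$, since $m=n$ already forces $u_2\to\infty$.

Let $U$ be the leak mean, and define
$$V=\sqrt s(U-\theta),\quad W=\sqrt M(\bar Y-\theta),\quad Z_1=\frac{\langle V,W\rangle}{\sqrt d},\quad Z_2=\frac{\|W\|^2-d}{\sqrt{2d}}.$$
When $s=0$, omit $V$ and $Z_1$ throughout. Under the ideal law, $(Z_1,Z_2)$ tends to a standard normal pair.

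*Upper bound.* It suffices to consider bounded $u$. Generate the output by Step 3 of Section 4.2 with $\bar Y=\bar X$. As in Lemma 5.2, only $(V,W)$ matters. Its $d$ coordinate pairs are independent, with covariance
$$I+\begin{pmatrix}0&\sqrt{sM}/n\\ \sqrt{sM}/n&m/n\end{pmatrix}.$$
The perturbation has size $O(d^{-1/2})$. Expanding the Gaussian log-likelihood ratio to second order gives, under the ideal law,
$$\ell=u_1Z_1+u_2Z_2-u^2/2+o_P(1).$$
Hence $\mathrm{TV}=\mathbb E(1-e^\ell)_+=2\Phi(u/2)-1+o(1)$.

*Lower bound.* Take any amplifier and apply Lemma D.1. Write
$$W=\sqrt{M/n}\,G+R,\qquad R=\sqrt M(\bar Y-\bar X).$$
Then $R$ is independent of $G$. Let $Z_1^0,Z_2^0$ be the statistics obtained by setting $R=0$. We have $\langle G,R\rangle=\|R\|\zeta$ for a standard normal $\zeta$. The inequality $2xy\ge-x^2/2-2y^2$ gives
$$Z_2\ge Z_2^0+\frac{\|R\|^2}{2\sqrt{2d}}-o_P(1).\tag{5}$$
Moreover, $V=\sqrt{s/n}\,G+\sqrt s(U-\bar X)$. Applying (F1) and (F2) to the second summand gives
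$$Z_1=Z_1^0+O_P\Big(\|R\|\sqrt{(1+d/n)/d}\Big).\tag{6}$$

The verifier always rejects if $Z_2>d^{0.1}$, which has vanishing ideal probability. Since $Z_2^0=u_2+O_P(1)$, (5) shows that this rejects outcomes with $\|R\|^2>d^{0.7}$, up to probability $o(1)$. On the remaining outcomes with $s\ge1$, (6) gives
$$Z_1=Z_1^0+O_P((1+u_1)d^{-0.15}).$$
The verifier adds one more rule, depending on the regime.

- If $u_2\to\infty$, reject when $Z_2>u_2/2$. By (5), the error tends to one.
- If $u_1\to\infty$, first reduce to $m=0$ by monotonicity. Then $Z_1^0=u_1+O_P(1)$. Rejecting when $Z_1>u_1/2$ shows that the error tends to one.
- If $u$ has a finite positive limit, $(Z_1^0-u_1,Z_2^0-u_2)$ tends to a standard normal pair. Reject when $u_1Z_1+u_2Z_2>u^2/2$. The real rejection probability is at least $\Phi(u/2)-o(1)$, and the ideal one is $\Phi(-u/2)+o(1)$.

If $u\to0$, the lower bound is trivial. ∎

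## E Analysis for Theorem 5.9

### E.1 Feasibility

We recall the shuffling bound of [2]. Randomly interleave $l$ independent draws from $Q$ with $h$ independent draws from $P$. The divergence of the result from $P^{l+h}$ satisfies
$$1+\chi^2\le\exp\Big(\frac{l^2}{l+h}\chi^2(Q\|P)\Big).\tag{7}$$
Indeed, the left side equals $\mathbb E(1+\chi^2(Q\|P))^O$, where $O$ is the overlap of two independent uniform $l$-subsets of $[l+h]$. Comparison with sampling with replacement [18] gives (7).

Run Algorithm 2 and put $l=r+m$, so that $L/21\le l\le L$. With probability at least $19/20$, the leak avoids $I$. Condition on index sets for which it does, on the pilot records, and on the leak.

At least $n/5$ unaltered inputs lie outside both the pilot set and the leak. They remain independent draws from $P$. The $l$ generated records are independent of them and are independent draws from
$$Q=\mathcal N\Big(\theta+\frac ml(\hat\theta-\theta),\ I_d\Big).$$

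With probability at least $19/20$, we have $\|\hat\theta-\theta\|^2\le Cd/n$. For a sufficiently small constant $c$ in the hypothesis, it follows that
$$\chi^2(Q\|P)\le\exp\Big(\frac{Cm^2d}{l^2n}\Big)-1\le(1+n/l^2)^{0.01}-1\le\frac{0.01\,n}{l^2}.$$
By (7), replacing the generated records by real ones costs less than $1/5$ in total variation. After this replacement and the final permutation, the law is the ideal law of Definition 3.2. The total error is below $1/20+1/20+1/5<1/3$.

In (D), take $r=0$ and draw the $m$ new records from the empirical distribution $Q$ of the pilot set. Then $\mathbb E\chi^2(Q\|P)\le Ck/n$, and the same argument applies when $m\le cn/\sqrt k$. ∎

### E.2 Infeasibility

Lenient feasibility implies feasibility with $s=0$. Thus (K2) settles (D), and it settles the Gaussian case when $m^2d/n^2$ exceeds a fixed constant.

In the remaining case, taking $C$ sufficiently large in the hypothesis ensures that
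$$m^2d\ge CnL^2\log n,\qquad d\ge Cn\log n,$$
and that $L^2\log n/n$ is smaller than any prescribed constant. Set
$$r=\lceil3n/s\rceil,\qquad l=r+m\le4L\le n/2,\qquad \Delta=C_1l\sqrt{nd\log n}.$$
Here $C_1$ is a large absolute constant, fixed before $C$. We then have $md>6\Delta$.

**The test.** For $J\subseteq[M]$, write $y_J=\sum_{i\in J}(Y_i-\theta)$. Accept if every leaked record appears in $Y$ and every $J$ of size $l$ satisfies
$$\|y_J\|^2\le ld+\Delta,\qquad \langle y_J,y_{J^c}\rangle\le\Delta.\tag{8}$$

**The ideal law.** The variable $\|y_J\|^2/l$ is chi-squared with $d$ degrees of freedom. Given $y_J$, the inner product is centered Gaussian with variance $(M-l)\|y_J\|^2$. Standard tail bounds and a union bound over at most $(2n)^l$ sets give acceptance probability at least $0.95$.

**The real law.** Apply Lemma D.1. If more than $r$ inputs are missing from $Y$, the leak avoids all of them with probability at most $e^{-3}$.

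Otherwise, choose a set $I$ of exactly $r$ inputs containing the missing ones. The inputs are almost surely distinct, so those outside $I$ can be matched to distinct output positions. Let $J$ consist of the other $l$ positions. Both choices depend only on $(X,Y)$. With $x_I=\sum_{i\in I}(X_i-\theta)$, we have
$$y_{J^c}=\sqrt n\,G-x_I,\qquad y_J=\frac l{\sqrt n}G+v,\qquad v=\sum_{i\in J}(Y_i-\bar X).$$
The vector $v$ is independent of $G$. Outside an event of probability $0.05$,
$$\|x_I\|^2\le rd+\Delta,\qquad \big|\|G\|^2-d\big|\le C_2\sqrt d,\qquad |\langle v,G\rangle|\le C_2\|v\|,$$
where $C_2$ is absolute. The first bound uses a union bound over all sets of $r$ inputs.

Suppose the first condition of (8) holds. Then $\|v\|\le\|y_J\|+l\|G\|/\sqrt n=O(\sqrt{ld})$, so
$$\sqrt n\langle y_J,G\rangle=l\|G\|^2+\sqrt n\langle v,G\rangle\ge ld-\Delta.$$
On the other hand,
$$\langle y_J,x_I\rangle\le\tfrac12(\|y_J\|^2+\|x_I\|^2)\le\tfrac12(l+r)d+\Delta.$$
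Subtracting gives $\langle y_J,y_{J^c}\rangle\ge md/2-2\Delta>\Delta$, which violates (8).

The real acceptance probability is therefore at most $e^{-3}+0.05$, plus the arbitrarily small cost of Lemma D.1. The error exceeds $1/3$. ∎
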